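\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Characterization of the General Parameterizations That Are Learnable without Fisher Non-Degeneracy in Infinite Horizon Discounted Reward Markov Decision Processes}
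\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global guarantees for reinforcement learning with general parameterization usually rest on a condition, such as Fisher non-degeneracy, that takes care of exploration. We determine when no such condition is needed. Suppose that a possibly nonlinear class with $\dd$ parameters represents, up to state-dependent baselines, the advantage functions of the policies near an optimal one. We give an algorithm that finds an $\epsilon$-optimal policy from ordinary trajectories with $\tO(\st^5\dd^4|\cA|(1-\gamma)^{-7}\epsilon^{-2})$ samples and $\tO(\st^2\dd^2)$ policy updates. Here $\st$ is the star number of the class, a combinatorial quantity that does not involve the environment. No coverage, Bellman completeness or simulator is assumed. Conversely, take any class that is closed under scaling, and let logarithmically many stages have separate parameters. Then $\Omega(\st\epsilon^{-2})$ samples are necessary, even with a generative model. The star number therefore characterizes polynomial learnability in this setting, and every parameterization that is learnable with a generative model is also learnable from trajectories. The guarantee is statistical: the algorithm enumerates the class.
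\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent in a large state space has to generalize across states, and it has to collect the data from which it generalizes. Policy gradient theory treats the first task through function approximation. It asks that a parameterized class, typically built from the score of a neural policy, represent advantage functions \citep{sutton1999,agarwal2021}.

The second task is commonly settled by assumption. Fisher non-degeneracy (FND) requires the trajectories of every parameterized policy to be informative about every direction of the parameter space. Under FND, the sample complexity of reaching an optimality gap $\epsilon$, up to approximation error, went from $\mathcal{O}(\epsilon^{-3})$ \citep{liu2020} to $\tO(\epsilon^{-2})$ \citep{fatkhullin2023}. \citet{mondal2024} then obtained $\mathcal{O}(\epsilon^{-2})$ with $\mathcal{O}(\epsilon^{-1})$ iterations. These bounds are polynomial in the inverse of the least Fisher eigenvalue. That eigenvalue is exponentially small whenever some parameter acts only on states that the current policy reaches with exponentially small probability.

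For linear classes, no exploration assumption is needed. \citet{weisz2023} proved that an episodic problem is learnable from trajectories if the action values of all policies are linear in known features. For arbitrary classes the same statement is false, since a small nonlinear class can describe a reward hidden at one leaf of a large tree. This raises the following question.

\begin{center}
\fbox{\parbox{0.88\linewidth}{For which general parameterizations does the ability to represent advantage functions, with no assumption on exploration, imply polynomial sample complexity?}}
\end{center}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|l|c|l|c|}
\hline
Algorithm & Class & Required besides approximation & Samples\\
\hline
NPG \citep{liu2020} & General & FND & $\mathcal{O}(\epsilon^{-3})$\\
HARPG \citep{fatkhullin2023} & General & FND & $\tO(\epsilon^{-2})$\\
ANPG \citep{mondal2024} & General & FND & $\mathcal{O}(\epsilon^{-2})$\\
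OLIVE \citep{jiang2017} & General & Low Bellman rank & $\tO(\epsilon^{-2})$\\
SkippyEleanor \citep{weisz2023} & Linear & Layered episodes & $\tO(\epsilon^{-2})$\\
\hline
\textbf{RTE (Theorem \ref{thm:upper})} & General & Star number $\st$ & $\tO(\st^5\epsilon^{-2})$\\
\textbf{Lower bound (Theorem \ref{thm:lower})} & General & Holds with a generative model & $\Omega(\st\epsilon^{-2})$\\
\hline
\end{tabular}
\caption{Guarantees for learning from trajectories, with other problem parameters suppressed. The approximation assumptions differ between rows. The first three methods assume a transferred mean square error and are computationally efficient. The other three are not computationally efficient.}
\end{table}

\subsection{Our Contributions and Challenges}

We answer the question for finite action sets. The answer is the \emph{star number} $\st$ of the class. It is the largest number of functions in the class such that each one distinguishes between the actions at some state where all the others are nearly indifferent.

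$\bullet$ We introduce Rank-Tested Elimination (RTE), which has sample complexity $\tO(\epsilon^{-2})$ with a factor polynomial in $\st$ (Theorem \ref{thm:upper}). Its number of policy updates depends only logarithmically on $\epsilon$ and on the horizon. The class has to represent only the advantages of stationary policies in a small neighborhood of an optimal policy.

$\bullet$ We prove a lower bound that is linear in $\st$ (Theorem \ref{thm:lower}). It applies to the stagewise version of \emph{every} class closed under scaling. Polynomial star number, learnability from trajectories and learnability with a generative model are therefore equivalent (Corollary \ref{cor:char}).

$\bullet$ We identify nonlinear classes that are covered. They include advantage classes of bounded eluder dimension, and policy classes whose statewise Fisher matrices may be singular but are comparable across parameters. Any Lipschitz network is covered if every state has an action that is suboptimal by a known margin, and that margin may be exponentially small (Corollary \ref{cor:ties}).

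The proof has two new steps. The first is that representability forces a low rank. Call a state \emph{decisive} if the optimal action values at that state are not all nearly equal. Small perturbations of the optimal policy at decisive states generate an almost convex family of advantage functions, and a convex set with few distinguishable points has low dimension. It follows that the occupancy measures of all policies, restricted to the decisive states, have approximate rank $\tO(\dd)$.

The obstacle is that the decisive states are unknown and the dynamics elsewhere are unrestricted. A wrong hypothesis may lead to a region of high rank, where refuting it says little about any other hypothesis. Our second step turns such a failure into information. We test only hypotheses whose decisive states are also decisive for a fair share of the surviving hypotheses. The star number guarantees that at least half of the survivors qualify. If testing them takes too long, the data exhibit a matrix of high rank. Splitting this matrix at random shows that many survivors have a decisive set of high rank, and these can all be discarded.

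\subsection{Related Works}

$\bullet$ \textbf{Policy Optimization with Exploration:} PC-PG \citep{agarwal2020}, ENIAC \citep{feng2021} and Optimistic NPG \citep{liu2023} replace coverage by bonuses or optimism. They need the class to fit the values of modified rewards, or to be closed under Bellman backups. We make an assumption only about values of the true reward.

$\bullet$ \textbf{Linear Values for All Policies:} This model was first solved with simulators \citep{lattimore2020,yin2022} and then from trajectories \citep{weisz2023}. \citet{mhammedi2024} gave an oracle-efficient method, and \citet{ke2026} an efficient one for deterministic dynamics. The closest work to ours is \citet{weisz2023}. We take two ideas from it: states with nearly equal action values can be ignored, and perturbing a policy at the other states exposes the transition law. Its algorithm shrinks an ellipsoid around the linear parameters and relies on linearity throughout. Unlike ours, its bound is free of $|\cA|$. Representing the optimal value alone is insufficient even for linear classes \citep{weisz2022}.

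$\bullet$ \textbf{General Function Approximation:} Bellman rank \citep{jiang2017}, Bellman eluder dimension \citep{jin2021} and coverability \citep{xie2023} are sufficient conditions that involve the unknown dynamics. For agnostic policy learning, \citet{jia2023} characterize learnability with a generative model and show that the characterization fails for trajectories. The star number is due to \citet{hanneke2015}, and a real-valued version appears in \citet{foster2021}. Ours is a two-scale variant centered at zero.

$\bullet$ \textbf{Borrowed Tools:} Our inner loop is the optimistic elimination scheme of \citet{jiang2017}. Its residual adds hypothesized regrets to observed rewards, as in \citet{murphy2003}. Halving a class against a vote of its members is standard in query learning \citep{hegedus1995}. The hidden leaf in our lower bound is also a standard device; see \citet{krishnamurthy2016}.

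\section{Problem Formulation}

Let $\cX$ be a set of possible states, taken countable to avoid questions of measurability. Let $\cA$ be a finite set of at least two actions. The unknown Markov decision process (MDP) is $(\cS,\cA,r,P,\gamma,\rho)$ with $\cS\subseteq\cX$. Observed rewards lie in $[0,1]$ and have mean $r(s,a)$. The discount $\gamma\in(0,1)$ is known, and $H\triangleq 1/(1-\gamma)$.

The learner may start a trajectory at $s_0\sim\rho$, choose actions, and end the trajectory at any time. Each transition counts as one sample. A \emph{generative model} would in addition return a reward and a next state for any pair in $\cS\times\cA$.

For a stationary policy $\pi$ and a bounded function $f$ of state and action, define
\begin{align*}
q_f^\pi(s,a)&\triangleq(1-\gamma)\,\E_\pi\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big],\\
d^\pi(s)&\triangleq(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid s_0\sim\rho,\pi),\qquad \nu^\pi(s,a)\triangleq d^\pi(s)\pi(a|s).
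\end{align*}
We write $q^\pi=q_r^\pi\in[0,1]$ and $\langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a)$. The normalized value is $v^\pi=\langle\pi,q^\pi\rangle$, and the discounted return is $J(\pi)=H\,\E_{\nu^\pi}[r]$. Fix a deterministic policy $\pi^*$ that is optimal at every state. Denote its actions by $a^*(s)$ and its values by $q^*,v^*,J^*$. A policy is $\epsilon$-optimal if $J^*-J(\pi)\le\epsilon$. The uniform policy is denoted by $\bar\pi$.

The \emph{span} of $f$ at a state is
\[
[f](s)\triangleq\max_af(s,a)-\min_af(s,a).
\]
Adding a function of the state does not change the span. Approximating $q^\pi$ in span is therefore the same as approximating the advantage $q^\pi-v^\pi$. We often use the inequality $|\langle\pi-\pi',f\rangle|\le[f]$.

The learner knows a class $\cG$ of real functions on $\cX\times\cA$. For a parameterized policy $\pi_\theta$, the natural choice is the \emph{compatible class}
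\begin{equation}\label{eq:compat}
\big\{(s,a)\mapsto w^{\mathrm T}\nabla_\theta\log\pi_\theta(a|s)\ :\ \|\theta\|\le R,\ \|w\|\le W\big\}.
\end{equation}
A separate critic network is equally admissible.

\begin{definition}
Pairs $(s_1,g_1),\dots,(s_n,g_n)\in\cX\times\cG$ form an $(\alpha,\eta)$-\emph{star} if $[g_i](s_i)>\alpha$ for all $i$ and $[g_j](s_i)\le\eta$ for all $j\ne i$. The star number $\st_\cG(\alpha,\eta)$ is the supremum of the sizes of such stars.
\end{definition}

The star number cannot increase when $\eta$ is reduced or when $\cG$ is replaced by a subclass.

\section{Algorithm}

RTE works with a finite subclass $\cG_0\subseteq\cG$, and treats each $g\in\cG_0$ as a hypothesis for $q^*$ up to a baseline. Its other inputs are an accuracy $\epsilon$, a confidence $\delta$, a scale $\eta$ and integers $D,\st\ge1$. These must satisfy
\[
\epsilon,\delta\in(0,\tfrac12],\qquad 0<\eta\le\alpha\triangleq\frac{\epsilon}{2H^2},\qquad |\cG_0|\le2^D,\qquad \st\ge\st_\cG(\alpha,\eta).
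\]
The remaining parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
k=8\st\iota,\qquad n=k(D+1)\iota,\qquad K=2k(D+\iota),\\
\tau=\frac{\epsilon}{4H^3},\qquad \beta=\frac{\tau}{16k\sqrt n},\qquad N=\Big\lceil\frac{22|\cA|(D+\iota)}{\beta^2}\Big\rceil.
\end{gathered}
\end{equation}
Here $\iota\ge2$ is the least integer for which
\begin{equation}\label{eq:iota}
2^\iota>\frac{12KknN|\cA|}{\delta\tau}.
\end{equation}
The right side grows polynomially in $\iota$, so $\iota=\mathcal{O}(\log(\st D|\cA|H/(\epsilon\delta)))$.

A hypothesis $g$ determines a set of states, a regret function and a shaped reward:
\begin{gather*}
T(g)\triangleq\{s\in\cX:[g](s)>\eta\},\\
\Delta_g(s,a)\triangleq\min\{1,\ \max_bg(s,b)-g(s,a)\},\qquad R_g\triangleq(1-\gamma)r+\Delta_g\in[0,2].
\end{gather*}
It also determines a policy $\pi_g$. Where $[g](s)>\alpha$, this policy plays a fixed maximizer of $g(s,\cdot)$. Elsewhere it equals $\bar\pi$. The \emph{promise} and the \emph{residual} of $g$ are
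\[
u(g)\triangleq\E_{\nu^{\bar\pi}}[R_g],\qquad e_g(s)\triangleq\big\langle\pi_g-\bar\pi,\ q^{\bar\pi}_{R_g}\big\rangle(s)\in[-2,2].
\]
The true regret compensates exactly for every suboptimal action. A correct hypothesis therefore has zero residual, and its promise is $J^*/H^2$.

\begin{algorithm}[t]
\caption{Two-Stage Sampling}\label{alg:sample}
\begin{algorithmic}[1]
\State \textbf{Input:} a stationary policy $\pi$
\State Draw independent $t_1,t_2$ with $\Pr(t_i=t)=(1-\gamma)\gamma^t$ for $t\ge0$
\State From $s_0\sim\rho$, follow $\pi$ before time $t_1$, and $\bar\pi$ at times $t_1,\dots,t_1+t_2$
\State \textbf{Output:} the state, action and reward $(s,a,y)$ at time $t_1$, and $(s',a',y')$ at time $t_1+t_2$
\end{algorithmic}
\end{algorithm}

A \emph{batch} consists of $N$ independent calls to Algorithm \ref{alg:sample} with the same policy. One batch serves all hypotheses at once. The estimate $\hat u(g)$ is the average of $(1-\gamma)y+\Delta_g(s,a)$ over a batch collected with $\bar\pi$. For $B\subseteq\cX$, the estimate $\hat e_j(g,B)$ is the average over batch $j$ of
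\begin{equation}\label{eq:est}
\one_B(s)\,\big(|\cA|\,\pi_g(a|s)-1\big)\,\big((1-\gamma)y'+\Delta_g(s',a')\big).
\end{equation}
We write $\dist_m(M)$ for the Frobenius distance from a matrix $M$ to the matrices of rank at most $m$.

\begin{algorithm}[t]
\caption{Rank-Tested Elimination}\label{alg:rte}
\begin{algorithmic}[1]
\State Collect a batch with $\bar\pi$ and compute $\hat u$. Set $\cV\gets\cG_0$ and $\cL\gets\emptyset$
\For{at most $K$ phases, while $\cV\neq\emptyset$} \Comment{Outer Loop}
\State $E\gets\{s\in\cX: s\in T(g)\text{ for at least }|\cV|/(8\st)\text{ members }g\text{ of }\cV\}$
\State $\cC\gets\{g\in\cV:[g](s)\le\alpha\text{ for all }s\notin E\}$, and $\cC_1\gets\cC$
\State Draw $h_1,\dots,h_k$ independently and uniformly from $\cV$
\State Define $B_i(g)\triangleq T(g)\setminus\bigcup_{l<i}T(h_l)$ for $i\le k$
\For{$t=1,\dots,n$} \Comment{Inner Loop}
\If{$\cC_t=\emptyset$} \textbf{exit} the inner loop \EndIf
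\State Choose $g_t\in\arg\max_{g\in\cC_t}\hat u(g)$ and collect batch $t$ with $\pi_{g_t}$
\If{$|\hat e_t(g_t,\cX)|\le\tau$} add $g_t$ to $\cL$ and \textbf{exit} the inner loop \EndIf
\State $\cC_{t+1}\gets\{g\in\cC_t:|\hat e_t(g,\cX)|\le2\beta\}$
\EndFor
\If{an exit occurred}
\State $\cV\gets\cV\setminus\cC$
\Else \Comment{Rank Test}
\State Let $\hat M[B]$ be the $n\times n$ matrix with entries $\hat M[B]_{tj}=\hat e_j(g_t,B)$
\State Remove from $\cV$ every $g$ with $\dist_{D+1}(\hat M[B_i(g)])>2n\beta$ for some $i\le k$
\EndIf
\EndFor
\State \textbf{Output:} $\pi_{\hat g}$ with $\hat g\in\arg\max_{g\in\cL}\hat u(g)$, or $\bar\pi$ if $\cL=\emptyset$
\end{algorithmic}
\end{algorithm}

The \emph{outer loop} of Algorithm \ref{alg:rte} maintains the set $\cV$ of hypotheses that have not yet been dealt with. Each phase selects a core $\cC$ whose policies differ from $\bar\pi$ only on the widely shared states $E$. The \emph{inner loop} searches the core for the largest promise that is actually kept, and records it in $\cL$. If this search ends within $n$ rounds, the whole core is retired. Otherwise its data are passed to the rank test.

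\begin{lemma}\label{lem:acc}
With probability at least $1-\delta/2$, the following hold for all $g,g'\in\cG_0$, every batch $j$ of every phase, and every $B\in\{\cX,B_1(g'),\dots,B_k(g')\}$:
\[
|\hat u(g)-u(g)|\le\beta,\qquad\big|\hat e_j(g,B)-\E_{d^{\pi_{g_j}}}[\one_B\,e_g]\big|\le\beta.
\]
\end{lemma}

We call a run \emph{accurate} when these inequalities hold.

\section{Sample Complexity Analysis}

We make two assumptions. The first concerns only the size of the class.

\begin{assumption}\label{ass:size}
There are $\dd\ge1$ and $L\ge2$ such that, for every $\zeta\in(0,1)$, the class $\cG$ contains a $\zeta$-net of at most $(L/\zeta)^{\dd}$ elements for the distance $\sup_{s\in\cX}[g-g'](s)$.
\end{assumption}

This holds for every model that is Lipschitz in $\dd$ bounded parameters. In particular, it holds for \eqref{eq:compat} when the score is bounded and Lipschitz, as in \citet{mondal2024}. In that case $\dd$ is twice the dimension of $\theta$.

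\begin{assumption}\label{ass:real}
There are $\lambda\in(0,1]$ and $\epsilon_{\mathrm{app}}\ge0$ with the following property. For every stationary policy $\pi$ such that $\pi(a^*(s)|s)\ge1-\lambda$ for all $s\in\cS$, some $g\in\cG$ satisfies
\[
\sup_{s\in\cS}\,[q^\pi-g](s)\le\epsilon_{\mathrm{app}}.
\]
\end{assumption}

With $\lambda=1$, this is the familiar requirement that the critic represent every policy, weakened by a free baseline. It is not comparable with the transferred approximation error of \citet{mondal2024}. It is uniform over states and covers policies outside the parameterized family. On the other hand, for small $\lambda$ it concerns only policies close to $\pi^*$.

Let $\cG_0$ be a $\zeta_0$-net, and suppose that $\epsilon_{\mathrm{app}}\le\zeta_0$. Then Assumption \ref{ass:real} holds for $\cG_0$ with error $\zeta\triangleq2\zeta_0$. In the next two subsections we suppose that
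\begin{equation}\label{eq:zeta}
\zeta\le\frac{\lambda\eta\xi^2}{2H},\qquad\text{where }\xi\triangleq\frac{\beta}{16\sqrt n}.
\end{equation}
This implies $\zeta\le\eta/2$ and $\zeta\le\beta/2$. Fix $g^*\in\cG_0$ with $[q^*-g^*]\le\zeta$ on $\cS$.

\subsection{Outer Loop Analysis}

The star number enters the upper bound only through the next lemma.

\begin{lemma}\label{lem:core}
In every phase, $|\cC|\ge|\cV|/2$.
\end{lemma}

A phase with an exit therefore halves $\cV$. A phase without one also makes progress, whatever the data are.

\begin{lemma}\label{lem:progress}
Condition on the history before a phase and on the batches of that phase, and suppose that no exit occurs. Then the rank test removes at least $|\cV|/(2k)$ hypotheses in expectation over $h_1,\dots,h_k$.
\end{lemma}

Each phase thus multiplies the expected size of $\cV$ by at most $1-1/(2k)$. After $K$ phases, that expectation is at most $2^De^{-D-\iota}\le\delta/2$. Markov's inequality gives the following.

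\begin{corollary}\label{cor:empty}
With probability at least $1-\delta/2$, the algorithm ends with $\cV=\emptyset$.
\end{corollary}

It remains to understand how $g^*$ leaves $\cV$. The next lemma is the structural fact behind the algorithm.

\begin{lemma}\label{lem:rank}
Let $\pi_1,\dots,\pi_n$ be arbitrary stationary policies. Let $f_1,\dots,f_n:\cS\to[-2,2]$ vanish outside $T(g^*)$. Then the matrix $M_{tj}=\E_{d^{\pi_j}}[f_t]$ satisfies $\dist_{D+1}(M)\le n\beta$.
\end{lemma}

The policies $\pi_j$ need not be close to $\pi^*$. A local assumption on the class thus constrains the occupancy measures of all policies.

Since $B_i(g^*)\subseteq T(g^*)$, the lemma applies to $f_t=\one_{B_i(g^*)}e_{g_t}$ and $\pi_j=\pi_{g_j}$. In an accurate run, $\hat M[B_i(g^*)]$ is within Frobenius distance $n\beta$ of the resulting matrix. This proves the following.

\begin{corollary}\label{cor:safe}
In an accurate run, the rank test never removes $g^*$.
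\end{corollary}

\subsection{Inner Loop Analysis}

The first part of the next lemma shows that $g^*$ passes the tests of the inner loop. The second shows that a hypothesis keeps its promise if its residual is small under its own policy.

\begin{lemma}\label{lem:value}
(a) $|u(g^*)-J^*/H^2|\le\zeta$, and $|e_{g^*}(s)|\le2\zeta$ for all $s\in\cS$.

(b) For every $g$, we have $u(g)\le J(\pi_g)/H^2+\alpha+H\,|\E_{d^{\pi_g}}[e_g]|$.
\end{lemma}

\begin{lemma}\label{lem:exit}
Suppose that an accurate run has a phase in which $g^*\in\cC$ and an exit occurs. Then its output is $\epsilon$-optimal.
\end{lemma}

\subsection{Final Result}

The iteration complexity of an algorithm is the number of policies with which it collects data. A tilde hides powers of the logarithms of $\st,\dd,|\cA|,H,L,1/\epsilon,1/\delta,1/\eta$ and $1/\lambda$.

\begin{theorem}\label{thm:upper}
Let $\cG$ satisfy Assumption \ref{ass:size}. Let $\epsilon,\delta\in(0,\frac12]$, $\lambda\in(0,1]$ and $0<\eta\le\alpha=\epsilon/(2H^2)$. Let $\st\ge\max\{1,\st_\cG(\alpha,\eta)\}$ be an integer. There is a tolerance
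\[
\zeta_0=\tilde\Omega\Big(\frac{\lambda\eta\epsilon^2}{\st^4\dd^2H^7}\Big)
\]
with the following property. In every MDP that satisfies Assumption \ref{ass:real} with $\epsilon_{\mathrm{app}}\le\zeta_0$, Algorithm \ref{alg:rte} on a $\zeta_0$-net returns an $\epsilon$-optimal stationary policy with probability at least $1-\delta$. Its expected sample complexity and its iteration complexity are, respectively,
\[
\tO\Big(\frac{\st^5\dd^4|\cA|}{(1-\gamma)^7\epsilon^2}\Big)\qquad\text{and}\qquad\tO(\st^2\dd^2).
\]
\end{theorem}

The two complexities depend on $\eta$ and $\lambda$ only through logarithms. If the representation is exact, both may be exponentially small.

The converse needs two definitions. A class is \emph{balanced} if $cg\in\cG$ whenever $g\in\cG$ and $|c|\le1$. The class \eqref{eq:compat} is balanced, and so is a network whose linear output layer ranges over a ball. The \emph{$m$-stage class} $\cG^{(m)}$ is defined on the states $\cX\times\{0,\dots,m-1\}$. It uses a separate member of $\cG$ for each value of the second coordinate, as is customary in episodic RL.

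\begin{theorem}\label{thm:lower}
Let $\cG$ be any balanced class, and let $\alpha\in(0,\frac14]$ and $\eta\in[0,\alpha]$. Suppose that $m\ge1$, $2^m\le\st_\cG(\alpha,\eta)$ and $H\ge2m$. There are $2^m$ MDPs that satisfy Assumption \ref{ass:real} for $\cG^{(m+1)}$, with $\lambda=1$ and $\epsilon_{\mathrm{app}}=\eta$, for which the following holds. Any algorithm that returns an $(H\alpha/8)$-optimal policy with probability at least $3/4$ in each of them needs a budget of at least $2^m/(32\alpha^2)$ samples. This is so even if it knows the transitions and has a generative model.
\end{theorem}

Now consider a sequence $(\cG_\dd)_{\dd\ge1}$ of balanced classes. Suppose that $\cG_\dd$ satisfies Assumption \ref{ass:size} with exponent $\dd$, and that $|\cA|$ and $\log L$ are polynomial in $\dd$. Call the sequence \emph{polynomially learnable} if there is a polynomial $p=p(\dd,m,H,1/\epsilon)$ as follows. For all $\dd,m,H$ and $\epsilon\le\frac12$, some algorithm with a budget of $p$ samples is $\epsilon$-optimal with probability at least $3/4$ in every MDP that satisfies Assumption \ref{ass:real} for $\cG_\dd^{(m)}$ with $\lambda=1$ and $\epsilon_{\mathrm{app}}\le1/p$.

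\begin{corollary}\label{cor:char}
For such a sequence, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a polynomial $p'=p'(\dd,1/\alpha)$ with $\st_{\cG_\dd}(\alpha,1/p')\le p'$ for all $\dd$ and all $\alpha\in(0,\frac14]$.
\item[(ii)] The sequence is polynomially learnable from trajectories.
\item[(iii)] The sequence is polynomially learnable with a generative model.
\end{enumerate}
\end{corollary}

The next result places some familiar classes on either side of this dichotomy.

\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item[(a)] Let $\phi:\cX\times\cA\to\mathbb R^p$ and $\kappa\ge1$. Suppose that every $g\in\cG$ has a vector $w$ with $\kappa^{-1}[w^{\mathrm T}\phi]\le[g]\le\kappa[w^{\mathrm T}\phi]$ at all states. Then $\st_\cG(\alpha,\alpha/(p\kappa^2))\le p$.
\item[(b)] Let $F_\theta(s)$ be the Fisher matrix of $\pi_\theta(\cdot|s)$, where $\theta\in\mathbb R^p$. Suppose that $\pi_\theta(a|s)\ge1/\kappa$ and $F_\theta(s)\preccurlyeq\kappa F_{\theta'}(s)$ for all $s,a$ and all $\theta,\theta'$ in \eqref{eq:compat}. Then (a) applies to the compatible class with constant $2\kappa$.
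\item[(c)] Suppose that $0\in\cG$ and that $\min_ag(s,a)\le0\le\max_ag(s,a)$ for all $g$ and $s$, as in \eqref{eq:compat}. If the eluder dimension \citep{russo2013} of $\cG$ at scale $\alpha/2$ is at most an integer $p\ge1$, then $\st_\cG(\alpha,\alpha/(2\sqrt p))\le p$.
\item[(d)] Let $\cX=\{\pm1\}^p$ and $\cA=\{0,1\}$. If $\cG$ contains $a\cdot\max\{0,x^{\mathrm T}s-p+1\}$ for every $x\in\cX$, then $\st_\cG(\alpha,0)\ge2^p$ for all $\alpha<1$.
\end{enumerate}
\end{proposition}

Part (a) covers $g(s,a)=\sigma_\theta(s,w^{\mathrm T}\phi(s,a))$ for any network $\sigma_\theta$ whose slope in its last argument lies in $[1/\kappa,\kappa]$. Its dependence on the state is otherwise unrestricted. Part (b) puts no lower bound on any Fisher eigenvalue, and $\kappa$ affects the sample complexity only through $\log\kappa$. Part (d) shows that one ReLU unit per stage can make learning exponentially hard. That hardness comes entirely from states at which all actions are tied.

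\begin{corollary}\label{cor:ties}
Suppose that $\cS=\cX$ and that $[q^*](s)\ge2\eta$ at every state. Initialize $\cV$ as $\{g\in\cG_0:T(g)=\cX\}$. Then the conclusion of Theorem \ref{thm:upper} holds with $\st=1$, whatever the star number of $\cG$ is.
\end{corollary}

\section{Conclusion}

When a parameterized class represents advantage functions, the cost of dropping Fisher non-degeneracy is governed by one combinatorial property of the class. A polynomial star number gives $\tO(\epsilon^{-2})$ samples from trajectories, with a number of iterations that is polylogarithmic in $1/\epsilon$ for fixed $\st$. For balanced stagewise classes, a superpolynomial star number rules out polynomial sample complexity even with a generative model.

Several questions remain. RTE enumerates a net, so we make no claim about running time. The characterization holds up to polynomials, and the exponents in Theorems \ref{thm:upper} and \ref{thm:lower} do not match. We need finitely many actions and a small uniform approximation error. Finally, we do not know what characterizes learnability when only the advantages of the parameterized policies themselves are represented.

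\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{agarwal2020} A.~Agarwal, M.~Henaff, S.~Kakade and W.~Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. \emph{NeurIPS}, 2020.
\bibitem[Agarwal et~al.(2021)]{agarwal2021} A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem[Fatkhullin et~al.(2023)]{fatkhullin2023} I.~Fatkhullin, A.~Barakat, A.~Kireeva and N.~He. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. \emph{ICML}, 2023.
\bibitem[Feng et~al.(2021)]{feng2021} F.~Feng, W.~Yin, A.~Agarwal and L.~Yang. Provably correct optimization and exploration with non-linear policies. \emph{ICML}, 2021.
\bibitem[Foster et~al.(2021)]{foster2021} D.~Foster, A.~Rakhlin, D.~Simchi-Levi and Y.~Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. \emph{COLT}, 2021.
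\bibitem[Hanneke and Yang(2015)]{hanneke2015} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 2015.
\bibitem[Heged\H{u}s(1995)]{hegedus1995} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
\bibitem[Jia et~al.(2023)]{jia2023} Z.~Jia, G.~Li, A.~Rakhlin, A.~Sekhari and N.~Srebro. When is agnostic reinforcement learning statistically tractable? \emph{NeurIPS}, 2023.
\bibitem[Jiang et~al.(2017)]{jiang2017} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
\bibitem[Jin et~al.(2021)]{jin2021} C.~Jin, Q.~Liu and S.~Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
\bibitem[Kakade and Langford(2002)]{kakade2002} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
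\bibitem[Ke et~al.(2026)]{ke2026} Y.~Ke, Z.~Zhang and R.~Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.
\bibitem[Krishnamurthy et~al.(2016)]{krishnamurthy2016} A.~Krishnamurthy, A.~Agarwal and J.~Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.
\bibitem[Lattimore et~al.(2020)]{lattimore2020} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Liu et~al.(2023)]{liu2023} Q.~Liu, G.~Weisz, A.~Gy\"orgy, C.~Jin and C.~Szepesv\'ari. Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. \emph{NeurIPS}, 2023.
\bibitem[Liu et~al.(2020)]{liu2020} Y.~Liu, K.~Zhang, T.~Ba\c{s}ar and W.~Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. \emph{NeurIPS}, 2020.
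\bibitem[Mhammedi(2024)]{mhammedi2024} Z.~Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840, 2024.
\bibitem[Mondal and Aggarwal(2024)]{mondal2024} W.~U. Mondal and V.~Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. \emph{AISTATS}, 2024.
\bibitem[Murphy(2003)]{murphy2003} S.~Murphy. Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society, Series B}, 2003.
\bibitem[Russo and Van~Roy(2013)]{russo2013} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Sutton et~al.(1999)]{sutton1999} R.~Sutton, D.~McAllester, S.~Singh and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NeurIPS}, 1999.
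\bibitem[Weisz et~al.(2022)]{weisz2022} G.~Weisz, C.~Szepesv\'ari and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.
\bibitem[Weisz et~al.(2023)]{weisz2023} G.~Weisz, A.~Gy\"orgy and C.~Szepesv\'ari. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. \emph{NeurIPS}, 2023. arXiv:2310.07811.
\bibitem[Xie et~al.(2023)]{xie2023} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang and S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Yin et~al.(2022)]{yin2022} D.~Yin, B.~Hao, Y.~Abbasi-Yadkori, N.~Lazi\'c and C.~Szepesv\'ari. Efficient local planning with linear function approximation. \emph{ALT}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:acc}}

In Algorithm \ref{alg:sample}, the state $s$ has law $d^\pi$ and the action $a$ is uniform given $s$. Hence $\hat u(g)$ is unbiased. By the law of $t_2$,
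\[
\E\big[(1-\gamma)y'+\Delta_g(s',a')\,\big|\,s,a\big]=q^{\bar\pi}_{R_g}(s,a).
\]
Averaging over $a$ shows that \eqref{eq:est} has conditional mean $\one_B(s)e_g(s)$ given $s$.

Every variable being averaged has absolute value at most $2|\cA|$. Its second moment is at most $4|\cA|$, because $\E_{a\sim\bar\pi}(|\cA|\pi_g(a|s)-1)^2\le|\cA|$.

Condition on the history before a batch. This fixes its policy and the sets $B_i(g')$. Since $\beta\le1$, Bernstein's inequality shows that a given estimate has error above $\beta$ with probability at most
\[
2\exp\Big(-\frac{N\beta^2}{11|\cA|}\Big)\le2e^{-2D-2\iota}.
\]
There are at most $2^D+Kn\,2^D(k2^D+1)\le3Knk\,4^D$ estimates. By \eqref{eq:iota}, the total failure probability is at most $6Knk\,e^{-2\iota}\le\delta/2$. \qed

\section{Proof of Lemma \ref{lem:core}}

Suppose that $|\cV\setminus\cC|>|\cV|/2$. For each $g\in\cV\setminus\cC$, fix a state $s_g\notin E$ with $[g](s_g)>\alpha$. Draw $f_1,\dots,f_{2\st}$ independently and uniformly from $\cV\setminus\cC$. Call an ordered pair $i\ne j$ a collision if $s_{f_i}\in T(f_j)$.

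A state outside $E$ belongs to $T(g)$ for fewer than $|\cV|/(8\st)$ members of $\cV$. Each pair is therefore a collision with probability less than $1/(4\st)$. There are fewer than $4\st^2$ pairs, so some outcome has fewer than $\st$ collisions.

In that outcome, delete one index from each collision. More than $\st$ indices remain, and their pairs $(s_{f_i},f_i)$ form an $(\alpha,\eta)$-star. This contradicts the choice of $\st$. \qed

\section{Proof of Lemma \ref{lem:progress}}

The inner loop does not use $h_1,\dots,h_k$. They therefore remain independent and uniform under the conditioning.

\emph{Step 1: the full matrix has high rank.} Put $\hat M=\hat M[\cX]$. Its entries have absolute value at most $2|\cA|$. Since no exit occurred, $|\hat M_{tt}|>\tau$ for all $t$. For $j<t$ we have $g_t\in\cC_{j+1}$, so $|\hat M_{tj}|\le2\beta$. Replacing these last entries by zero gives a triangular matrix within Frobenius distance $2n\beta$ of $\hat M$.

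Apply Lemma \ref{lem:tri} to that matrix with $m=k(D+1)$ and $b=2|\cA|$. Its hypotheses hold because $n=m\iota$, $\iota\ge2$, and $2^\iota>4n|\cA|/\tau$ by \eqref{eq:iota}. Since $\tau\sqrt n/4=4kn\beta$, we obtain
\begin{equation}\label{eq:high}
\dist_{k(D+1)}(\hat M)>4kn\beta-2n\beta\ge2kn\beta.
\end{equation}

\emph{Step 2: a random decomposition.} Each $g_t$ belongs to $\cC$, so $\pi_{g_t}=\bar\pi$ outside $E$. A sample with $s\notin E$ thus contributes zero to \eqref{eq:est} for every $g_t$.

A fixed state of $E$ lies outside $\bigcup_iT(h_i)$ with probability at most $(1-1/(8\st))^k\le e^{-\iota}$. The phase has $nN$ samples, and $nNe^{-\iota}\le1/2$ by \eqref{eq:iota}. So, with probability at least $1/2$, the disjoint sets $B_1(h_1),\dots,B_k(h_k)$ cover every sampled state $s$ that lies in $E$. On this event,
\[
\hat M=\sum_{i=1}^k\hat M[B_i(h_i)],\qquad\text{and hence}\qquad\dist_{k(D+1)}(\hat M)\le\sum_{i=1}^k\dist_{D+1}\big(\hat M[B_i(h_i)]\big).
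\]

\emph{Step 3: counting.} Let $\mathcal F_i=\{g\in\cV:\dist_{D+1}(\hat M[B_i(g)])>2n\beta\}$. By Step 2 and \eqref{eq:high}, with probability at least $1/2$ some $i$ has $h_i\in\mathcal F_i$. The set $\mathcal F_i$ depends only on $h_1,\dots,h_{i-1}$. Therefore
\[
\frac12\le\sum_{i=1}^k\Pr(h_i\in\mathcal F_i)=\sum_{i=1}^k\frac{\E|\mathcal F_i|}{|\cV|}\le\frac{k}{|\cV|}\,\E\Big|\bigcup_i\mathcal F_i\Big|.
\]
The rank test removes exactly $\bigcup_i\mathcal F_i$. \qed

\section{Proof of Lemma \ref{lem:rank}}

Write $T^*=T(g^*)\cap\cS$. On this set, $[q^*]>\eta-\zeta\ge\eta/2$. Put $\lambda'=\lambda\xi/H\le\lambda$ and $c=\lambda'\eta/2$. By \eqref{eq:zeta},
\begin{equation}\label{eq:two}
\lambda'H\le\xi\qquad\text{and}\qquad\zeta/c\le\xi.
\end{equation}
Call $f:\cS\to[0,1]$ a \emph{test function} if it vanishes outside $T^*$. Let $\Phi(f)=(\E_{d^{\pi_j}}[f])_{j\le n}\in\mathbb R^n$.

\emph{Step 1: encoding a test function in a policy.} Fix a test function $f$. Set $x(s)=cf(s)/[q^*](s)$ on $T^*$ and $x(s)=0$ elsewhere, so that $0\le x\le\lambda'$. Let $\pi$ play a minimizer of $q^*(s,\cdot)$ with probability $x(s)$, and play $a^*(s)$ otherwise. Then
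\[
\langle\pi^*-\pi,q^*\rangle=cf.
\]
The Bellman equations give $v^*-v^\pi=cf+\gamma P_\pi(v^*-v^\pi)$, where $P_\pi$ is the state transition operator of $\pi$. Thus $0\le v^*-v^\pi\le cH$, and so $0\le q^*-q^\pi\le cH$. The policies $\pi$ and $\pi^*$ differ with probability at most $\lambda'$ at each state. It follows that
\begin{equation}\label{eq:enc}
\big|\langle\pi^*-\pi,q^\pi\rangle-cf\big|\le\lambda'cH.
\end{equation}
Assumption \ref{ass:real} applies to $\pi$. Hence some $g\in\cG_0$ has $[q^\pi-g]\le\zeta$ on $\cS$.

\emph{Step 2: $g$ determines $\Phi(f)$ up to a common shift.} By Lemma \ref{lem:pdl},
\[
\frac{J(\pi_j)-J(\pi)}{H^2}=\E_{d^{\pi_j}}\langle\pi_j-\pi^*,q^\pi\rangle+\E_{d^{\pi_j}}\langle\pi^*-\pi,q^\pi\rangle.
\]
Replace $q^\pi$ by $g$ in the first term, at a cost of at most $\zeta$. Use \eqref{eq:enc} in the second term and divide by $c$. With \eqref{eq:two}, this yields
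\[
\Big|\Phi(f)_j-z_j(g)+\frac{J(\pi)}{cH^2}\Big|\le2\xi,\qquad z_j(g)\triangleq\frac1c\Big(\frac{J(\pi_j)}{H^2}-\E_{d^{\pi_j}}\langle\pi_j-\pi^*,g\rangle\Big).
\]
The vector $z(g)$ depends on $f$ only through $g$, and the shift $J(\pi)/(cH^2)$ is the same for every $j$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that removes the all-ones direction. We have shown that
\[
\mathcal K\triangleq\{\Pi\Phi(f):f\text{ is a test function}\}
\]
is covered by at most $2^D$ Euclidean balls of radius $2\xi\sqrt n$, with centers $\Pi z(g)$.

\emph{Step 3: volume.} For $w\in\mathbb R^n$ with $\|w\|_2\le1$, we have $|\sum_tw_tf_t|\le2\sqrt n$. Therefore
\[
\frac12\one_{T^*}+\frac1{4\sqrt n}\sum_tw_tf_t
\]
is a test function. So $\mathcal K$ contains a translate of the ellipsoid $\{\Pi M^{\mathrm T}w/(4\sqrt n):\|w\|_2\le1\}$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M\Pi$. If $\sigma_{D+1}\ge16n\xi$, this ellipsoid contains a $(D+1)$-dimensional ball of radius $4\xi\sqrt n$. Each covering ball meets at most a fraction $2^{-(D+1)}$ of its $(D+1)$-dimensional volume. Then $2^D$ balls cannot cover it, which contradicts Step 2.

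Hence $\sigma_{D+1}<16n\xi$, and $\dist_D(M\Pi)\le16n^{3/2}\xi=n\beta$. The matrix $M-M\Pi$ has rank at most one, so $\dist_{D+1}(M)\le n\beta$. \qed

\section{Proofs of Lemmas \ref{lem:value} and \ref{lem:exit}}

\emph{Lemma \ref{lem:value}(a).} Let $R^*=(1-\gamma)r+v^*-q^*$. By the Bellman equation,
\[
R^*(s,a)=v^*(s)-\gamma\,\E_{s'\sim P(s,a)}[v^*(s')].
\]
The discounted sum of $R^*$ telescopes. This gives $q^{\bar\pi}_{R^*}(s,a)=(1-\gamma)v^*(s)$ and $\E_{\nu^{\bar\pi}}[R^*]=J^*/H^2$.

Since $[q^*-g^*]\le\zeta$ and $0\le v^*-q^*\le1$, we have $|R_{g^*}-R^*|\le\zeta$. The bound on $u(g^*)$ follows. Moreover, $q^{\bar\pi}_{R_{g^*}}$ is within $\zeta$ of a function of the state alone. Its span is thus at most $2\zeta$, which bounds $|e_{g^*}|$.

\emph{Lemma \ref{lem:value}(b).} Every action played by $\p_g$ has $\Delta_g\le\alpha$. Hence $\E_{\nu^{\pi_g}}[R_g]\le J(\pi_g)/H^2+\alpha$. Lemma \ref{lem:pdl} with $f=R_g$ gives $u(g)=\E_{\nu^{\pi_g}}[R_g]-H\,\E_{d^{\pi_g}}[e_g]$, and the claim follows.

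\emph{Lemma \ref{lem:exit}.} Accuracy and part (a) give $|\hat e_t(g^*,\cX)|\le\beta+2\zeta\le2\beta$. So $g^*$ stays in every $\cC_t$ of the phase in question, and the exit cannot be caused by $\cC_t=\emptyset$. The exit therefore adds some $g_t$ with $\hat u(g_t)\ge\hat u(g^*)$ to $\cL$. The final choice $\hat g$ then satisfies
\[
u(\hat g)\ge u(g^*)-2\beta\ge J^*/H^2-\zeta-2\beta.
\]
As a member of $\cL$, it also has $|\E_{d^{\pi_{\hat g}}}[e_{\hat g}]|\le\tau+\beta$. Using part (b) and $\zeta+3\beta\le\tau$, we conclude that
\[
J^*-J(\pi_{\hat g})\le H^2(\alpha+\zeta+2\beta)+H^3(\tau+\beta)\le H^2\alpha+2H^3\tau=\epsilon.
\]
This completes the proof. \qed

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:ties}}

Take $D=\lceil\dd\log_2(L/\zeta_0)\rceil$. By \eqref{eq:par},
\[
\frac1\xi=\frac{256kn}{\tau}=\mathcal{O}\Big(\frac{\st^2DH^3\iota^3}{\epsilon}\Big).
\]
The right side of \eqref{eq:zeta} thus depends on $\zeta_0$ only through powers of $\log(1/\zeta_0)$. So \eqref{eq:zeta} holds for some $\zeta_0$ of the order stated in the theorem, and for this choice $D=\tO(\dd)$.

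By Lemma \ref{lem:acc} and Corollary \ref{cor:empty}, with probability at least $1-\delta$ the run is accurate and ends with $\cV=\emptyset$. On this event, $g^*$ is removed in some phase. By Corollary \ref{cor:safe}, the rank test is not the cause. That phase therefore has $g^*\in\cC$ and an exit, and Lemma \ref{lem:exit} shows that the output is $\epsilon$-optimal.

There are at most $Kn+1=\tO(\st^2\dd^2)$ batches. Each makes $N=\tO(\st^3\dd^2|\cA|H^6\epsilon^{-2})$ calls to Algorithm \ref{alg:sample}, and a call uses at most $2H$ transitions in expectation. Multiplying these bounds proves the theorem.

For Corollary \ref{cor:ties}, note that $[g^*]\ge2\eta-\zeta>\eta$ everywhere. Thus $g^*$ belongs to the initial set $\cV$. Every member of that set has span above $\eta$ at all states, so the set contains no star of size two. Lemma \ref{lem:core} uses only the star number of the initial $\cV$, and no other step uses a star number. The proof therefore goes through with $\st=1$. \qed

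\section{Proof of Theorem \ref{thm:lower}}

Let $(s_i,g_i)_{i\le2^m}$ be an $(\alpha,\eta)$-star.

\emph{Construction.} The states are $(s_i,h)$ with $0\le h\le m$ and $1\le i\le2^h$. The initial state is $(s_1,0)$. Define
\[
p_i(a)=\frac{g_i(s_i,a)-\min_bg_i(s_i,b)}{[g_i](s_i)}\in[0,1].
\]
For $h<m$, action $a$ at $(s_i,h)$ gives no reward. It leads to $(s_{2i-1},h+1)$ with probability $p_i(a)$, and to $(s_{2i},h+1)$ otherwise. Each $p_i$ attains both $0$ and $1$, so any leaf can be reached with certainty.

The leaves $(s_i,m)$ are absorbing and give independent Bernoulli rewards under every action. In the MDP $\mathcal M_l$, for $1\le l\le2^m$, leaf $l$ has mean $\frac12+\alpha$ and the other leaves have mean $\frac12$. In the auxiliary MDP $\mathcal M_0$, all leaves have mean $\frac12$.

\emph{Assumption \ref{ass:real} holds.} Fix $l$, a stationary policy $\pi$ and a stage $h<m$. Let $(s_i,h)$ be the ancestor of leaf $l$. The values $v_1,v_2$ of $v^\pi$ at its two children differ by at most $\alpha$. Therefore
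\[
q^\pi((s_i,h),a)=\gamma v_2+\gamma(v_1-v_2)p_i(a)=\text{const}+c\,g_i(s_i,a),
\]
where $c=\gamma(v_1-v_2)/[g_i](s_i)\in[-1,1]$. Use $cg_i\in\cG$ for stage $h$. It has zero error in span at this node.

At any other node $(s_j,h)$, the two children have equal values, so $q^\pi$ has zero span. The error there is $[cg_i](s_j)\le\eta$. For stage $m$, use the zero function.

\emph{Information.} Let $\mu_l(\pi)$ be the probability that a policy $\pi$ reaches leaf $l$. Its optimality gap in $\mathcal M_l$ is $H\gamma^m\alpha(1-\mu_l(\pi))$, and $\gamma^m\ge1-m/H\ge\frac12$. A successful output $\hat\pi$ therefore satisfies the event $\mathcal E_l=\{\mu_l(\hat\pi)\ge\frac34\}$. These events are disjoint.

Suppose that the algorithm has a budget of $Z$ samples. Let $\mathbf P_l$ be the law of its run in $\mathcal M_l$, and let $Z_l$ be the expected number of samples at leaf $l$ under $\mathbf P_0$. By the chain rule for relative entropy,
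\[
\mathrm{KL}(\mathbf P_0\|\mathbf P_l)=-\tfrac12Z_l\log(1-4\alpha^2)\le4\alpha^2Z_l.
\]
Pinsker's inequality gives $\mathbf P_l(\mathcal E_l)\le\mathbf P_0(\mathcal E_l)+\sqrt{2\alpha^2Z_l}$. Average over $l$, using concavity of the square root and $\sum_lZ_l\le Z$:
\[
\frac34\le2^{-m}+\sqrt{2\alpha^2Z\,2^{-m}}.
\]
Since $2^{-m}\le\frac12$, this forces $Z\ge2^m/(32\alpha^2)$. \qed

\section{Proof of Corollary \ref{cor:char}}

\emph{(i) implies (ii).} The class $\cG_\dd^{(m)}$ satisfies Assumption \ref{ass:size} with exponent $m\dd$. In a star for this class, the pairs whose states lie in one stage give a star for $\cG_\dd$. Its star number is therefore at most $m$ times that of $\cG_\dd$.

Apply Theorem \ref{thm:upper} with $\eta=\min\{\alpha,1/p'\}$, $\lambda=1$ and $\delta=\frac18$. Both $1/\zeta_0$ and the expected sample complexity are polynomial. Stopping at eight times the latter bound adds at most $\frac18$ to the failure probability.

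\emph{(ii) implies (iii).} A learner with a generative model can still use trajectories.

\emph{(iii) implies (i).} We may take $p$ to be nondecreasing in each argument. If $\eta\le\alpha/2$, the functions of an $(\alpha,\eta)$-star are more than $\alpha/2$ apart. Comparing with an $(\alpha/4)$-net gives
\[
\log_2\st_{\cG_\dd}(\alpha,\eta)\le m_0\triangleq\lceil\dd\log_2(4L/\alpha)\rceil.
\]
Set $H=2m_0$, $\epsilon=\alpha/8$, $Z=p(\dd,m_0+1,H,1/\epsilon)$ and $\eta=\min\{\alpha/2,1/Z\}$. Let $\st=\st_{\cG_\dd}(\alpha,\eta)$.

If $\st\ge2$, Theorem \ref{thm:lower} applies with $m=\lfloor\log_2\st\rfloor\le m_0$. It gives $Z\ge\st/(64\alpha^2)\ge\st/4$. Thus $\st\le\max\{1,4Z\}$. Both $Z$ and $1/\eta$ are bounded by a polynomial in $\dd$ and $1/\alpha$, which proves (i). \qed

\section{Proof of Proposition \ref{prop:ex}}

(a) Suppose that there is a star of size $p+1$, and let $w_i$ correspond to $g_i$. Choose two actions that attain $[w_i^{\mathrm T}\phi](s_i)$, and let $x_i\in\mathbb R^p$ be the difference of their features. Then $|x_i^{\mathrm T}w_i|>\alpha/\kappa$, while $|x_i^{\mathrm T}w_j|\le\alpha/(p\kappa)$ for $j\neq i$. The matrix $(x_i^{\mathrm T}w_j)$ of order $p+1$ is strictly diagonally dominant, and hence invertible. But its rank is at most $p$.

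(b) The function $g_{\theta,w}=w^{\mathrm T}\nabla_\theta\log\pi_\theta$ has mean zero and second moment $w^{\mathrm T}F_\theta(s)w$ under $\pi_\theta(\cdot|s)$. Since every action has probability at least $1/\kappa$,
\[
w^{\mathrm T}F_\theta(s)w\le[g_{\theta,w}](s)^2\le4\kappa\,w^{\mathrm T}F_\theta(s)w.
\]
Therefore $[g_{\theta,w}]\le2\kappa[g_{\theta',w}]$ for all $\theta,\theta'$. Take $\phi$ to be the score at $\theta=0$.

(c) Suppose that there is a star of size $p+1$. Choose $a_i$ with $|g_i(s_i,a_i)|>\alpha/2$. The sign condition gives $|g_i(s_j,a_j)|\le[g_i](s_j)\le\alpha/(2\sqrt p)$ for $j\ne i$. Hence $\sum_{j<i}g_i(s_j,a_j)^2\le(\alpha/2)^2$. The pair $(g_i,0)$ shows that $(s_i,a_i)$ is $(\alpha/2)$-independent of its predecessors. The eluder dimension is then at least $p+1$, a contradiction.

(d) The function indexed by $x$ has span $1$ at $s=x$ and span $0$ at every other state. \qed

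\section{Auxiliary Lemmas}

The first is the performance difference lemma of \citet{kakade2002}, in our normalization.

\begin{lemma}\label{lem:pdl}
For stationary policies $\pi,\pi'$ and a bounded function $f$,
\[
\E_{\nu^{\pi'}}[f]-\E_{\nu^\pi}[f]=H\,\E_{d^{\pi'}}\langle\pi'-\pi,q_f^\pi\rangle.
\]
\end{lemma}

\begin{lemma}\label{lem:tri}
Let $M$ be a triangular $n\times n$ matrix with $|M_{tj}|\le b$ and $|M_{tt}|\ge\tau>0$ for all $t,j$. If $m\le n/2$ and $2^n>(2nb/\tau)^m$, then $\dist_m(M)>\tau\sqrt n/4$.
\end{lemma}

\begin{proof}
The singular values $\sigma_1\ge\dots\ge\sigma_n$ of $M$ are at most $nb$, and their product is $|\det M|\ge\tau^n$. Suppose that $\dist_m(M)^2=\sum_{i>m}\sigma_i^2\le n\tau^2/16$. Since $n-m\ge n/2$, the quadratic mean of $\sigma_{m+1},\dots,\sigma_n$ is at most $\tau/2$, and so is their geometric mean. Hence $\tau^n\le(nb)^m(\tau/2)^{n-m}$. This rearranges to $2^n\le(2nb/\tau)^m$, a contradiction.
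\end{proof}

\end{document}
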